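\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{g_{ij}}
\newcommand{\neij}{\Gamma(j)}
\newcommand{\neii}{\Gamma(i)}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Convergence Proof for SHALE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SHALE algorithm of Bharadwaj et al.\ allocates display advertising to
guaranteed contracts. Its main theorem says that the iterates converge to the
optimum, and that they reach an $\eps$-approximate delivery in a number of
iterations proportional to $1/\eps$. We give a short proof in which the first
claim follows from the second. The link is one inequality, obtained by
completing a square, which shows that an $\eps$-approximate delivery is already
nearly optimal. The proof needs neither the KKT conditions nor a passage to the
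limit in the update rules. We also show that the published iteration bound must
be rounded up, contract by contract, in order to be true.
\end{abstract}

\section{Introduction}

A publisher that sells guaranteed contracts has to divide its impressions among
them, giving each a representative mix and paying a penalty for any shortfall.
SHALE~\cite{shale} solves this problem by alternately updating one dual value per
impression and one per contract. This iteration, called Stage One, is the subject
of the main theorem of~\cite{shale}.

The original proof has four parts. It works out the KKT conditions, with four
families of multipliers. It runs an induction that interleaves a
no-over-delivery invariant, a step-size estimate, and the growth of the duals.
It checks the KKT conditions at the limit, which tacitly requires the implicitly
defined updates to be continuous. Last, it counts the iterations in which some
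contract is poorly served.

In this paper we keep the count and make it do most of the work.
\begin{itemize}
\item The interleaved induction is not needed. Written as a minimum and a
maximum, the two updates visibly preserve order. The first step goes up, so
every step does.
\item The KKT analysis is not needed. Completing a square compares each iterate
directly with the optimum.
\item Convergence needs no fixed-point argument. The count says that all but
finitely many iterates are $\eps$-approximate, and each of these is within
$O(\eps)$ of optimal.
\end{itemize}
As a by-product, we obtain a bound on the objective value after finitely many
iterations, which~\cite{shale} does not give.

\subsection{Related Work}

Vee et al.~\cite{vvs} showed how to recover an allocation from the contract
duals alone. Bharadwaj et al.~\cite{shale} built SHALE on this idea, and Hojjat
et al.~\cite{hojjat} later adapted it to a model with reach and frequency
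requirements. For the theorem considered here, the original proof is the only
one we know. Two of its observations are retained below: the impression duals
grow with the contract duals, and a poorly served contract raises its dual by a
definite amount.

Our other tools are also familiar. Order preservation is a standard way to
analyze alternating updates in matching and optimal transport; see Galichon et
al.~\cite{gkw} and Peyr\'e~\cite[Section 9.2]{peyre}. The plan of counting price
increases, and then deducing near-optimality from approximate complementary
slackness, is that of Bertsekas's auction algorithm~\cite{auction}. It was
extended to convex costs by Bertsekas et al.~\cite{bpt}, and
Schmitzer~\cite{schmitzer} gave an auction-style iteration bound for a variant
of Sinkhorn's algorithm. Our contribution is to arrange the SHALE proof along
these lines.

Finally, Gonz\'alez-Sanz et al.~\cite{gnr} prove linear convergence of a similar
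iteration for quadratically regularized optimal transport, where both marginals
are prescribed and there are no penalties. We rely on no result from any of
these papers.

\section{Problem Statement}\label{sec:problem}

We first recall the allocation problem of~\cite{shale}, and then say what it
means for dual values to be optimal.

\subsection{Optimal Allocation}

A finite bipartite graph joins impressions $i$ to the contracts $j$ for which
they are eligible. There are $n$ contracts, and $\Gamma(\cdot)$ denotes a
neighborhood. Impression $i$ has weight $s_i>0$. Contract $j$ has demand
$d_j>0$, priority $V_j>0$, penalty $p_j\ge0$, and at least one eligible
impression. Its target share is $\theta_{ij}=d_j/\sum_{k\in\neij}s_k$, so that
\begin{equation}\label{eq:theta}
\sum_{i\in\neij}s_i\theta_{ij}=d_j .
\end{equation}
On vectors indexed by arcs we use the weighted Euclidean norm
$\|w\|^2=\frac12\sum_{j,\,i\in\neij}s_i\frac{V_j}{\theta_{ij}}w_{ij}^2$.
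The problem is to choose shares $x\ge0$ and under-deliveries $u\ge0$ to
\begin{align*}
\text{minimize}\quad & F(x,u)=\|x-\theta\|^2+p\cdot u\\
\text{subject to}\quad
& \sum_{i\in\neij}s_ix_{ij}+u_j\ge d_j\quad\forall j,
\qquad \sum_{j\in\neii}x_{ij}\le1\quad\forall i .
\end{align*}
The minimum, $\OPT$, is attained: nothing is lost by requiring $u\le d$, and the
feasible set is then compact and contains $(0,d)$.

\subsection{Optimal Duals}

The Lagrangian of the problem is
\[
L(x,u;\alpha,\beta)=F(x,u)
+\sum_j\alpha_j\Big(d_j-u_j-\sum_{i\in\neij}s_ix_{ij}\Big)
+\sum_is_i\beta_i\Big(\sum_{j\in\neii}x_{ij}-1\Big).
\]
If $\alpha,\beta\ge0$, then $L\le F$ at every feasible point, so
$\inf_{x,u\ge0}L\le\OPT$. Non-negative $\alpha,\beta$ for which this infimum
equals $\OPT$ are \emph{optimal duals}.

\section{The Algorithm}\label{sec:algorithm}

\subsection{Stage One of SHALE}

Let $\g(z)=\max\{0,\theta_{ij}(1+z/V_j)\}$. Stage One runs as follows.
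\begin{itemize}
\item \textbf{Start} from $\alpha^0=0$.
\item \textbf{Repeat} for $t=0,1,2,\dots$:
\begin{enumerate}
\item For every $i$, solve $\sum_{j\in\neii}\g(\alpha^t_j-b)=1$ and put
$\beta^t_i=\max\{0,b\}$. (If there is no solution, put $\beta_i^t=0$.)
\item For every $j$, solve $\sum_{i\in\neij}s_i\g(a-\beta^t_i)=d_j$ and put
$\alpha^{t+1}_j=\min\{p_j,a\}$.
\end{enumerate}
\end{itemize}
Unless it is empty, each sum is continuous, has range $[0,\infty)$, and is
strictly monotone where it is positive. So each equation has exactly one
solution, except at an impression with no eligible contract. In all cases the
two steps can be written as
\begin{align}
\beta^t_i&=\min\Big\{b\ge0:\ \sum_{j\in\neii}\g(\alpha^t_j-b)\le1\Big\},
\label{eq:beta}\\
\alpha^{t+1}_j&=\max\Big\{a\le p_j:\ \sum_{i\in\neij}s_i\g(a-\beta^t_i)\le d_j\Big\}.
\label{eq:alpha}
\end{align}
The output $\alpha^t$ of $t$ iterations determines the shares and
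under-deliveries
\[
x^t_{ij}=\g(\alpha^t_j-\beta^t_i),\qquad
u^t_j=d_j-\sum_{i\in\neij}s_ix^t_{ij}.
\]
By Step 1, $\sum_{j\in\neii}x^t_{ij}\le1$, with equality whenever $\beta^t_i>0$.

\subsection{The Guarantee}

Call contract $j$ \emph{short} at time $t$ if $\alpha^t_j<p_j$ and
$u^t_j>\eps d_j$. In the terminology of~\cite{shale}, $\alpha^t$ produces an
\emph{$\eps$-approximate delivery} exactly when no contract is short at time
$t$. The following is Theorem~1 of~\cite{shale}; the Appendix contains the whole
proof.

\begin{theorem}\label{thm:main}
In Stage One, $(x^t,u^t)$ converges to an optimal solution of the allocation
problem, and $(\alpha^t,\beta^t)$ converges to optimal duals. Moreover, for
every $\eps>0$, the output $\alpha^t$ produces an $\eps$-approximate delivery
for all but at most
\[
N=\sum_j\Big\lceil\frac{p_j}{\eps V_j}\Big\rceil
\ \le\ n\Big\lceil\frac1\eps\max_j\frac{p_j}{V_j}\Big\rceil
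\]
values of $t\ge0$. In particular, it does so within $N$ iterations.
\end{theorem}

The proof also shows that whenever $\alpha^t$ produces an $\eps$-approximate
delivery, $(x^t,u^t)$ is feasible and costs at most $\OPT+\eps\sum_jp_jd_j$.

In~\cite{shale} the bound is printed without rounding, as
$\frac1\eps n\max_j\{p_j/V_j\}$. Theorem~\ref{thm:main} gives this figure when
$\frac1\eps\max_j\{p_j/V_j\}$ is an integer. In general, the unrounded figure
accounts for the full increases of $\eps V_j$ in the $\alpha_j$, but omits each
contract's last increase, which may be cut off at $p_j$. The original argument
therefore needs the same rounding as ours. The next section shows that no proof
can avoid it.

\section{An Example}\label{sec:example}

Take two impressions $A$ and $B$, each of weight $10$, and three contracts:
\[
\begin{array}{c|ccccc}
j&\neij&d_j&\theta_{ij}&V_j&p_j\\\hline
1&\{A\}&10&1&10&1\\
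2&\{A,B\}&18&0.9&9&0.9\\
3&\{B\}&1&0.1&1&0.1
\end{array}
\]
Then $s_i\g(z)=\max\{0,V_j+z\}$ on every arc. For $\eps=0.3$, the unrounded
bound is exactly one iteration.

At $t=0$ we have $\beta^0=(4.5,\,0)$. Contract~1 receives $5.5<0.7\,d_1$, so it
is short. The equations of Step~2 have solutions $4.5$, $2.25$ and $0$, which
gives $\alpha^1=(1,\,0.9,\,0)$ and then $\beta^1_B=0.45$. Now contract~3
receives $0.55<0.7\,d_3$ while $\alpha^1_3<p_3$, so it is short. Thus neither
$\alpha^0$ nor $\alpha^1$ produces an $\eps$-approximate delivery.

\section{Conclusion}

Both guarantees for SHALE come from one count: a contract can be short only a
bounded number of times, and an iterate with no short contract is nearly
optimal. The starting point enters the proof only through
$0\le\alpha^0\le\alpha^1$. Theorem~\ref{thm:main} therefore also holds for any
warm start $0\le\alpha^0\le p$ that over-delivers to no contract.

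\section*{Appendix}

We begin with the inequality that links the two claims. Write
$L^t(x,u)=L(x,u;\alpha^t,\beta^t)$ and $G_t=(p-\alpha^t)\cdot u^t$. Then
\begin{equation}\label{eq:key}
L^t(x,u)\ \ge\ F(x^t,u^t)+\|x-x^t\|^2-G_t\qquad\text{for all }x,u\ge0 .
\end{equation}
To see this, put $m_{ij}=\theta_{ij}\big(1+(\alpha^t_j-\beta^t_i)/V_j\big)$ and
complete the square in each $x_{ij}$:
\[
L^t(x,u)=\|x-m\|^2+(p-\alpha^t)\cdot u+\text{constant}.
\]
Since $x^t_{ij}=\max\{0,m_{ij}\}$ and $x_{ij}\ge0$, we have
$\|x-m\|^2\ge\|x-x^t\|^2+\|x^t-m\|^2$, term by term. Also
$(p-\alpha^t)\cdot u\ge0$. Hence $L^t(x,u)-L^t(x^t,u^t)\ge\|x-x^t\|^2-G_t$.
Finally, $L^t(x^t,u^t)=F(x^t,u^t)$: the $\alpha$ terms of $L$ vanish by the
definition of $u^t$, and the $\beta$ terms vanish by Step~1.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The duals rise.}
Increasing $\alpha^t$ can only shrink the set in~\eqref{eq:beta}, and increasing
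$\beta^t$ can only enlarge the set in~\eqref{eq:alpha}. So both updates preserve
coordinatewise order. By~\eqref{eq:theta} and $\beta^0\ge0$, the set
in~\eqref{eq:alpha} contains $0$ when $t=0$, so $\alpha^0\le\alpha^1$. Applying
the updates repeatedly to both sides gives $\alpha^t\le\alpha^{t+1}$ and
$\beta^t\le\beta^{t+1}$ for all $t$. In particular, $a=\alpha^t_j$ satisfies the
inequality in~\eqref{eq:alpha}. This says that $u^t_j\ge0$, so $(x^t,u^t)$ is
feasible.

\medskip\noindent
\emph{The count.}
Since $\g(z+\eps V_j)\le\g(z)+\eps\theta_{ij}$, raising $a$ by at most
$\eps V_j$ adds at most $\eps d_j$ to the sum in~\eqref{eq:alpha},
by~\eqref{eq:theta}. If $j$ is short at time $t$, that sum is below
$(1-\eps)d_j$ at $a=\alpha^t_j$, and so
\[
\alpha^{t+1}_j\ge\min\{p_j,\ \alpha^t_j+\eps V_j\}.
\]
Once $j$ has been short $\lceil p_j/(\eps V_j)\rceil$ times, $\alpha_j$ equals
$p_j$ and $j$ is never short again. Summing over $j$ gives the bound $N$.

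\medskip\noindent
\emph{Convergence.}
When no contract is short, every $j$ has $\alpha^t_j=p_j$ or
$u^t_j\le\eps d_j$, so $0\le G_t\le\eps\sum_jp_jd_j$. By the count, this holds
for all large $t$, whatever $\eps>0$ is. Hence $G_t\to0$. Now insert an optimal
solution $(x^*,u^*)$ in~\eqref{eq:key}. As $L^t(x^*,u^*)\le\OPT$, we get
\[
\big(F(x^t,u^t)-\OPT\big)+\|x^*-x^t\|^2\ \le\ G_t .
\]
Both terms on the left are non-negative, so both tend to $0$. Thus
$x^t\to x^*$, and $u^t$, an affine function of $x^t$, converges too. The limit
is feasible and costs $\OPT$.

The duals converge because they rise and are bounded: $\alpha^t\le p$, and
$\beta^t_i\le\max_j(p_j+V_j)$, a value of $b$ at which the sum
in~\eqref{eq:beta} is zero. For fixed $x,u\ge0$, inequality~\eqref{eq:key} gives
$L^t(x,u)\ge\OPT-G_t$. Letting $t\to\infty$ shows that the limiting duals are
optimal.
\end{proof}

\end{document}
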